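# Second-Order Coverage of the Conformalized Super Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conformalized Super Learner (CSL) merges conformal intervals by a majority vote with Super Learner weights. Its coverage is at least $1-2\alpha$, and the known refinements of this bound are linear in the disagreement between learners. We ask how much coverage the vote can lose when the learners are accurate, and determine the answer for absolute-residual scores and smooth unimodal conditional laws. Suppose that $K$ learners lie within $L^2$ distance $\delta$ of the center of the best constant-width band. Under symmetric noise, this says that their excess risks are at most $\delta^2$. The worst-case coverage loss of the Split-CSL is then of exact order $\min\{\delta,\sqrt K\,\delta^2\}$, up to a remainder of order $1/n$ for $n$ calibration points. Replacing the vote by the weighted medians of the endpoints lowers the loss to order $\delta^2$ for every $K$, and we find the optimal constant in terms of the weighted excess risk. The lower bounds hold with the weights that the Super Learner itself selects. The upper bounds rest on an antithetic coupling of two calibration samples, which controls the conformal radii of all predictors at once. We also show that conditionally valid intervals lose no coverage under a vote without ties.

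## 1 Introduction

Ensembles are usually judged by the risk of their point predictions, and prediction intervals by their coverage. The Super Learner (SL; van der Laan et al., 2007) addresses the first criterion by choosing the convex combination of a library of learners with the smallest cross-validated risk. Conformal prediction (Lei et al., 2018; Angelopoulos et al., 2024) addresses the second. The Conformalized Super Learner (CSL) of Wu et al. (2026) joins the two: each learner is conformalized separately, and the intervals vote with the SL weights. The weights are thus chosen for squared error and used for coverage. It is natural to ask whether a small squared error buys any coverage.

Existing guarantees for the vote make no reference to the accuracy of the learners. Cherubin (2019), Solari and Djordjilović (2022) and Gasparin and Ramdas (2024) establish coverage $1-2\alpha$, which cannot be improved for arbitrary sets. The nominal level can be restored by changing the procedure, either by randomizing the vote (Gasparin and Ramdas, 2024; Huang et al., 2026) or by recalibrating it (Angelopoulos et al., 2024). For the deterministic vote, Wu et al. (2026) bound the loss by a sum of disagreement probabilities within a coalition holding more than half of the weight. This penalty is in general of first order in the estimation errors, whereas their simulations show no loss.

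A separate line of work concerns a single learner. Lei et al. (2018) show that, under symmetric unimodal noise, estimation error changes the population quantile of the absolute residual only at second order. This is the closest earlier result to ours, and we use the same quadratic expansion. It leaves two difficulties for a vote. First, the vote can be much shorter than every interval that enters it. Second, the $K$ calibrated radii fluctuate, and the learner that decides the vote depends on these fluctuations. Controlling the radii by a union bound, as in the selection problem of Yang and Kuchibhotla (2025), costs $\sqrt{\log K/n}$. For parametric learners, this would swamp any second-order term.

We resolve both difficulties. The first produces a real loss, of exact order $\min\{\delta,\sqrt K\delta^2\}$, whose dependence on $K$ disappears if one takes weighted medians of the endpoints. The second costs only $O(1/n)$, whatever the size of the library. To prove this, we construct a second calibration sample with the same law as the first, such that every predictor with a short radius in one sample has a correspondingly long radius in the other.

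Section 2 describes the two aggregation rules. Section 3 states the coverage guarantees, and Section 4 shows that they are sharp. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 The Super Learner and Interval Aggregation

### 2.1 Split conformal intervals

A training set $\mathcal D_{\rm tr}$ yields predictors $f_1,\dots,f_K$ and weights $w_k\ge0$ that sum to one. In the CSL, the weights minimize the cross-validated squared error of the convex combination, and the point prediction is $f_{\rm SL}=\sum_kw_kf_k$. Our upper bounds hold for any weights computed from $\mathcal D_{\rm tr}$.

The calibration pairs $(X_i,Y_i)_{i\le n}$ and the test pair $(X,Y)$ are i.i.d. and independent of $\mathcal D_{\rm tr}$. Fix $\alpha\in(0,1/2)$ and let $m=\lfloor\alpha(n+1)\rfloor$, so that $2m\le n$. We assume $m\ge1$, since otherwise every interval is the real line. Let $\hat q_k$ be the $m$-th largest of the scores $|Y_i-f_k(X_i)|$. The split conformal interval of learner $k$ is
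$$\mathcal C_k(x)=[L_k(x),U_k(x)]=[f_k(x)-\hat q_k,\ f_k(x)+\hat q_k].$$

### 2.2 The vote and the median interval

Call a set of learners a *majority* if its total weight exceeds $1/2$. The Split-CSL reports
$$\mathcal C_{\rm comb}(x)=\big\{y:\ \{k:y\in\mathcal C_k(x)\}\text{ is a majority}\big\}.$$
The weights are *tie-free* if no set of learners has weight exactly $1/2$. An arbitrarily small perturbation makes any weights tie-free, and can only enlarge $\mathcal C_{\rm comb}$.

For tie-free weights and $v\in\mathbb R^K$, there is a unique number $\operatorname{med}(v)$ such that $\{k:v_k\le\operatorname{med}(v)\}$ and $\{k:v_k\ge\operatorname{med}(v)\}$ are both majorities. It is nondecreasing in each coordinate and commutes with the addition of a constant. The *median interval* is
$$\mathcal C_{\rm med}(x)=\big[\operatorname{med}(L_k(x)),\ \operatorname{med}(U_k(x))\big].$$
Medians of endpoints are a familiar way of combining interval forecasts (Gaba et al., 2017). For equal weights and widths, $\mathcal C_{\rm med}$ is the median-of-midpoints rule of Gasparin and Ramdas (2024), and the next lemma extends their Theorem 2.7.

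**Lemma 2.1.** *Consider any nonempty closed intervals $\mathcal C_k$ and tie-free weights.*

*(a) $\mathcal C_{\rm comb}\subseteq\mathcal C_{\rm med}$, with equality if the intervals of positive weight share a point.*

*(b) There are learners $j,k$ of positive weight with $\mathcal C_j\subseteq\mathcal C_{\rm med}\subseteq\mathcal C_k$.*

Thus the two rules differ only where two learners report disjoint intervals, and the median interval is never wider than the widest input.

## 3 Marginal and conditional coverage

Except in Theorem 3.4, all probabilities in this section are conditional on $\mathcal D_{\rm tr}$. For $t\ge0$, write
$$H_x(t,c)=\Pr(|Y-c|>t\mid X=x),\qquad \beta_x(t)=\inf_cH_x(t,c),\qquad\beta(t)=\mathbb E\,\beta_X(t).$$
Thus $\beta(t)$ is the smallest miscoverage of a band of radius $t$. Three conditions are needed.

- **B0.** The weights are tie-free.
- **B1.** *(Smooth unimodal laws.)* For every $x$, the conditional density $p_x$ of $Y$ is strictly increasing up to a mode and strictly decreasing after it. It is bounded by $M$ and $M$-Lipschitz, where $M$ does not depend on $x$.
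- **B2.** *(Moderate heteroscedasticity.)* Let $q$ solve $\beta(q)=\alpha$. There is $\eta\in(0,q)$ such that $\beta_x(q-\eta)\le1/2$ for every $x$.

Under B1, $H_x(t,\cdot)$ has a unique minimizer $c_x(t)$ for each $t>0$. Let $\mu(x)=c_x(q)$, so that $\mu\pm q$ is the narrowest constant-width band with coverage $1-\alpha$. Condition B2 asks that a slightly narrower band can still cover half of every conditional law. It holds automatically under homoscedastic noise. The curvature of the miscoverage is measured by
$$\kappa=\sup\Big\{\frac{H_x(t,c)-\beta_x(t)}{(c-c_x(t))^2}:\ x,\ |t-q|\le\eta,\ c\ne c_x(t)\Big\}\in(0,M].$$
The accuracy of the library is measured by
$$b_k=f_k-\mu,\qquad\delta_k^2=\mathbb E\,b_k(X)^2,\qquad\bar\delta^2=\sum_kw_k\delta_k^2,\qquad D^2=\sum_{k:\,w_k>0}\delta_k^2 .$$
We assume only that the $\delta_k$ are finite.

If the conditional laws are symmetric and $Y$ has finite variance, then $\mu$ is the regression function and $\delta_k^2$ is the excess risk of learner $k$. The decomposition of Krogh and Vedelsby (1995) gives
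$$\bar\delta^2=\mathbb E\{f_{\rm SL}(X)-\mu(X)\}^2+\sum_kw_k\,\mathbb E\{f_k(X)-f_{\rm SL}(X)\}^2 .$$
The first term is then the excess risk of the SL, and the second can be estimated without responses.

Throughout, $C$ denotes a constant that may change from line to line and depends only on $\alpha$, $\eta$ and the law of $(X,Y)$. It does not depend on $n$, $K$, the learners or the weights.

**Theorem 3.1 (Finite-sample coverage of the median interval).** *Assume B0–B2.*

*(a) **General case.***
$$\Pr\big(Y\in\mathcal C_{\rm med}(X)\big)\ge1-\alpha-2\kappa\big(\bar\delta+Cn^{-1/2}\big)^2 .$$

*(b) **Coalition.** For every majority $\mathcal K$, however inaccurate the other learners are,*
$$\Pr\big(Y\in\mathcal C_{\rm med}(X)\big)\ge1-\alpha-\kappa\sum_{k\in\mathcal K}\big(\delta_k+Cn^{-1/2}\big)^2 .$$

The loss in part (a) is $O(\bar\delta^2+1/n)$. For Gaussian noise of variance $\sigma^2$, $\alpha=0.1$ and small $\eta$, we have $2\kappa\le0.34/\sigma^2$ (see the end of the Appendix). For instance, if the weighted average of the learners' mean squared errors is within 2% of $\sigma^2$, the guaranteed coverage exceeds $0.893$ for large $n$.

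The main tool is the following coupling, which uses antithetic variates (Hammersley and Morton, 1956) as a proof device. For a predictor $f$, let $\hat q(f)$ be the $m$-th largest of the scores $|Y_i-f(X_i)|$.

**Lemma 3.2 (Antithetic calibration).** *Assume B1 and B2. There are responses $Y_1',\dots,Y_n'$ and a radius $\tau$, all functions of the calibration sample, with the following properties. Let $E=\{|\tau-q|\le\eta\}$, and define $\hat q'(f)$ from $(X_i,Y_i')_{i\le n}$ in the same way as $\hat q(f)$.*

*(a) The sample $(X_i,Y_i')_{i\le n}$ has the same law as $(X_i,Y_i)_{i\le n}$.*

*(b) On $E$, $\ \hat q(f)+\hat q'(f)\ge2\tau$ simultaneously for all functions $f$.*

*(c) $\mathbb E[\beta(\tau)\mathbf 1_E]\le\alpha$, $\ \mathbb E[(\tau-q)^2\mathbf 1_E]\le C/n$ and $\Pr(E^c)\le C/n$.*

Part (b) holds for all predictors at once, so it does not matter which learner decides the vote. The first inequality in part (c) has no remainder, and this removes the usual term of order $n^{-1/2}$.

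The next result covers the CSL itself.

**Theorem 3.3 (Finite-sample coverage of the Split-CSL).** *Assume B0–B2.*

*(a) **General case.***
$$\Pr\big(Y\in\mathcal C_{\rm comb}(X)\big)\ge1-\alpha-C\big\{\bar\delta\min(1,D)+n^{-1}\big\}.$$
*In particular, if $\delta_k\le\delta$ for all $k$, the loss is at most $C\{\min(\delta,\sqrt K\delta^2)+n^{-1}\}$.*

*(b) **Coalition.** For every majority $\mathcal K$,*
$$\Pr\big(Y\in\mathcal C_{\rm comb}(X)\big)\ge1-\alpha-C\sum_{k\in\mathcal K}\big\{\delta_k\min(1,D)+n^{-1}\big\}.$$

The penalty in part (b) multiplies the error of the coalition by the error of the whole active library. For a fixed number of learners with $\delta_k^2=O(1/n)$, it is $O(1/n)$. The coalition penalty in Theorem 3.2(c) of Wu et al. (2026) requires no assumption on the noise, but can be linear in the errors, as Section 4 illustrates.

Finally, Lemma 2.1 improves the conditional guarantee. Here the base sets may come from any scores, by split or full conformal prediction, and B1 and B2 are not needed. Let $\mathcal D$ denote all the observed data, and let $P_k(x)=\Pr(Y\notin\mathcal C_k(x)\mid\mathcal D,X=x)$.

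**Theorem 3.4 (Conditional validity).** *Let the base sets be closed intervals, let the test pair be independent of $\mathcal D$, and assume B0. Whenever $\max_kP_k(x)<1/2$,*
$$\Pr\big(Y\notin\mathcal C_{\rm comb}(x)\mid\mathcal D,X=x\big)\le\max_kP_k(x).$$
*Hence, if $K$ is fixed and $\Pr(P_k(x)>\alpha+\varepsilon)\to0$ for all $k$ and all $\varepsilon>0$ as the sample size grows, then*
$$\liminf\Pr\big(Y\in\mathcal C_{\rm comb}(X)\mid X=x\big)\ge1-\alpha .$$

Under the same condition on $P_k(x)$, Theorem 3.4(a) of Wu et al. (2026) gives $1-2\alpha$. For intervals and tie-free weights, the nominal level requires neither a dominant learner nor agreement between learners.

## 4 Worst-case study

We now show that Theorems 3.1 and 3.3 are sharp, even when the weights are chosen by the SL.

**Response generation.** Let $X$ be uniform on $(0,1)$. Let $Y$ be independent of $X$, with finite variance and a density $p$ satisfying B1, shifted so that $\mu=0$. Then B2 holds, and we drop the subscript $x$.

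**Libraries.** Each learner returns a fixed step function. A library is *regular* if the population squared-error risk has a unique minimizer $w^*$ on the simplex and $w^*$ is tie-free. We run the Split-CSL with its cross-validated weights, and let the training and calibration sizes tend to infinity. The miscoverage probabilities of the two rules then converge, to limits that we write as $\alpha+\Lambda_{\rm comb}$ and $\alpha+\Lambda_{\rm med}$. In this section, $\bar\delta$ is evaluated at $w^*$.

**Theorem 4.1 (Exact worst-case loss).** *Let $p$ be symmetric.*

*(a) **Orders.** There are $c,C,\delta_0>0$, depending only on $p$ and $\alpha$, such that for all $K\ge3$ and $0<\delta\le\delta_0$,*
$$c\min\{\delta,\sqrt K\delta^2\}\le\sup\Lambda_{\rm comb}\le C\min\{\delta,\sqrt K\delta^2\},\qquad c\,\delta^2\le\sup\Lambda_{\rm med}\le C\delta^2 .$$
*The suprema run over regular libraries of at most $K$ learners with $\max_k\delta_k\le\delta$.*

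*(b) **Constant.** Let $\kappa_0=\sup_{h>0}\{H(q,h)-\alpha\}/h^2$. If $p$ has a uniformly continuous derivative, then*
$$\sup\ \Lambda_{\rm med}/\bar\delta^2=2\kappa_0,$$
*where the supremum runs over all regular libraries with $\bar\delta>0$. It is approached by libraries with arbitrarily small $\bar\delta$.*

The loss of the CSL therefore passes from second to first order as $K$ grows to $\delta^{-2}$. In the worst library, the learners split evenly between two nearby intervals, and the one remaining learner is far from both. The vote is then the intersection of the two nearby intervals. The role of the distant learner rotates with $x$, so each learner pays only a fraction $1/K$ of its cost.

The next result shows that the second-order behavior depends on both the threshold $1/2$ and the center $\mu$.

**Theorem 4.2 (First-order losses).** *In each case below, there is $c>0$ such that the conclusion holds for all sufficiently small $\delta>0$.*

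*(a) **Higher thresholds.** Let $p$ be symmetric, and replace the threshold $1/2$ in the vote by a fixed number in $(1/2,1)$. Some regular library, of a size not depending on $\delta$ and with $\max_k\delta_k\le\delta$, has limiting loss at least $c\delta$.*

*(b) **Other centers.** Fix a constant $a\ne\mu$. Some regular library of three learners with $\max_k\|f_k-a\|_\infty\le\delta$ has $\Lambda_{\rm comb}=\Lambda_{\rm med}\ge c\delta$.*

For comparison with the earlier coalition bound, let $p$ be symmetric, and let the three predictions be a uniformly random permutation of $(h,h,0)$ for small $h>0$. Every majority contains two learners, and their centers differ by $h$ with probability $2/3$. The probability that exactly one of them covers $Y$ is thus of order $h$, and so is the penalty of Wu et al. (2026). By Theorem 3.3, the limiting loss is in fact $O(h^2)$.

## 5 Discussion

Under symmetric unimodal noise, the squared error of the learners controls the coverage of their vote. For the median interval, the loss is at most a constant times the weighted excess risk, plus a term of the same order as the rounding in the conformal quantile. The original vote can lose a further factor of $\sqrt K$. The two rules agree whenever the intervals share a point, so the median interval is an inexpensive safeguard for large libraries.

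Under skewed noise, learners trained by least squares estimate the conditional mean, which generally differs from $\mu$. Theorem 4.2(b) shows that a first-order loss can then occur. Su et al. (2026) note a related sensitivity of a single interval to shifts. If the noise is homoscedastic, $\mu$ differs from the regression function by a constant. An estimate of this constant from the training set can be added to every learner, and Theorems 3.1 and 3.3 then apply to the shifted library.

The marginal results concern split calibration with absolute residuals, as in Scenario S4 of Wu et al. (2026). They do not cover learner-specific scale estimates or the Full-CSL. They also involve unknown errors $\delta_k$, so they complement the distribution-free bound $1-2\alpha$ and do not replace it. The lower bounds are large-sample statements, and we have not determined whether the term of order $1/n$ or condition B2 can be removed.

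## Appendix

### Proof of Lemma 2.1

Write $\mathcal C_{\rm med}=[L,U]$. Any two majorities share a learner of positive weight.

(a) If a majority covers $y$, it meets both $\{k:L_k\ge L\}$ and $\{k:U_k\le U\}$, so $L\le y\le U$. Conversely, let $y_0$ belong to all intervals of positive weight, and let $y\in[L,U]$. If $y\ge y_0$, every learner of positive weight in the majority $\{k:U_k\ge U\}$ covers $y$. If $y<y_0$, the same holds for $\{k:L_k\le L\}$.

(b) Take $j\in\{i:L_i\ge L\}\cap\{i:U_i\le U\}$ and $k\in\{i:L_i\le L\}\cap\{i:U_i\ge U\}$, both of positive weight. ∎

### Preliminary bounds

Fix $t>0$. The derivative $\partial_cH_x(t,c)=p_x(c-t)-p_x(c+t)$ is negative when the window $[c-t,c+t]$ lies to the left of the mode, positive when it lies to the right, and strictly increasing in between. It therefore has a unique zero $c_x(t)$. Since this derivative is $2M$-Lipschitz,
$$0\le H_x(t,c)-\beta_x(t)\le M(c-c_x(t))^2. \tag{1}$$
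The optimal window has equal density at its endpoints, so it is a superlevel set of $p_x$. The optimal windows are thus nested in $t$, which gives
$$|c_x(t)-\mu(x)|\le|t-q|. \tag{2}$$
Since $p_x$ is positive and bounded, $\beta_x$ decreases continuously and strictly from $1$ to $0$.

Set $f_0=\mu$ and $\hat q_0=\hat q(\mu)$. For $0\le k\le K$, let $S_k(t)=\Pr(|Y-f_k(X)|>t)$. Each $S_k$ is continuous, $S_k\ge\beta$, and $S_0(q)=\alpha$. Let
$$g=2\,\mathbb E\min\{p_X(y):|y-\mu(X)|\le q+2\eta\}>0 .$$
By (2) and the nesting of the windows,
$$\beta(s)-\beta(t)\ge g(t-s),\qquad S_0(s)-S_0(t)\ge g(t-s)\qquad(0\le s\le t\le q+\eta). \tag{3}$$

The $j$-th smallest of $n$ independent uniform variables has mean $j/(n+1)$ and variance at most $1/(4n)$. The variable $S_k(\hat q_k)$ has this law with $j=m$, so $\mathbb E\{S_k(\hat q_k)-\alpha\}^2\le C/n$. By (3),
$$g(q-\hat q_k)_+\le(\beta(\hat q_k)-\alpha)_+\le(S_k(\hat q_k)-\alpha)_+,$$
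and $\hat q_0>q+\eta/2$ implies $S_0(\hat q_0)\le\alpha-g\eta/2$. Hence
$$\mathbb E(q-\hat q_k)_+^2\le C/n,\qquad\Pr(\hat q_0>q+\eta/2)\le C/n. \tag{4}$$

To treat parts (a) and (b) of Theorems 3.1 and 3.3 together, let $\lambda_k=2w_k$ for part (a) and $\lambda_k=\mathbf 1_{\{k\in\mathcal K\}}$ for part (b). In both cases,
$$\sum_{k\in\mathcal S}\lambda_k\ge1\quad\text{for every majority }\mathcal S. \tag{5}$$
The set $\{k:|v_k|\ge|\operatorname{med}(v)|\}$ is a majority, so
$$\operatorname{med}(v)^2\le\sum_k\lambda_kv_k^2. \tag{6}$$

### Proof of Lemma 3.2

Let $F_x$ be the conditional distribution function of $Y$. Then $V_i=F_{X_i}(Y_i)$ is uniform and independent of $X_i$. Define $T_i>0$ by
$$\beta_{X_i}(T_i)=\min(V_i,1-V_i).$$
The $T_i$ are i.i.d. with a continuous law. For $t\ge q-\eta$, the event $\{T_i>t\}$ occurs exactly when $V_i$ belongs to
$$Z_i(t)=\big(0,\beta_{X_i}(t)\big)\cup\big(1-\beta_{X_i}(t),1\big).$$
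These two intervals are disjoint by B2, so $\Pr(T_i>t)=2\beta(t)$ for such $t$.

Let $\tau$ be the $2m$-th largest $T_i$. Let $I=\{i:T_i>\tau\}$, which has $2m-1$ elements almost surely. On $E$, for $i\in I$, exchange the two parts of $Z_i(\tau)$ by translation:
$$V_i'=\begin{cases}V_i+1-\beta_{X_i}(\tau),&\text{if }V_i<\beta_{X_i}(\tau),\\ V_i-1+\beta_{X_i}(\tau),&\text{if }V_i>1-\beta_{X_i}(\tau).\end{cases}$$
In all other cases, set $V_i'=V_i$. Finally, let $Y_i'=F_{X_i}^{-1}(V_i')$.

(a) Fix a set $J$ of size $2m-1$. Condition on all the $X_i$ and on $(V_j)_{j\notin J}$, and put $t=\max_{j\notin J}T_j$. The event $\{I=J\}$ is the event that $T_i>t$ for all $i\in J$, and on it $\tau=t$. If $|t-q|>\eta$, nothing is changed. Otherwise, given also $I=J$, the variables $(V_i)_{i\in J}$ are independent and uniform on the sets $Z_i(t)$. The exchange preserves this law. Averaging over $J$ and the conditioning variables proves (a).

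(b) On $E$, let $i\in I$ and $s=|Y_i-Y_i'|/2$. Under $F_{X_i}$, the interval between $Y_i$ and $Y_i'$ has probability $|V_i-V_i'|=1-\beta_{X_i}(\tau)$. By the definition of $\beta_x$, it follows that $\beta_{X_i}(s)\le\beta_{X_i}(\tau)$, and so $s\ge\tau$. Thus, for every $f$,
$$|Y_i-f(X_i)|+|Y_i'-f(X_i)|\ge2\tau\qquad(i\in I).$$
The first term exceeds $\hat q(f)$ for at most $m-1$ indices, and the second exceeds $\hat q'(f)$ for at most $m-1$ indices. Since $|I|=2m-1$, some $i\in I$ is in neither group. This index gives $\hat q(f)+\hat q'(f)\ge2\tau$.

(c) Let $B$ be the survival function of $T_1$ evaluated at $\tau$. It is the $2m$-th smallest of $n$ independent uniform variables. Hence $\mathbb EB=2m/(n+1)\le2\alpha$ and $\mathbb E(B-2\alpha)^2\le C/n$. On $E$ we have $B=2\beta(\tau)$, which proves the first claim. Monotonicity of the survival function and (3) give
$$|B-2\alpha|\ge2g\min(|\tau-q|,\eta),$$
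which proves the other two. ∎

### Proof of Theorem 3.1

Let $[L,U]$ and $[L',U']$ be the median intervals at $X$ computed from the two samples of Lemma 3.2, and write $\hat q_k'=\hat q'(f_k)$. Both samples are independent of the test pair, so the two intervals have the same miscoverage. Adding the two miscoverage probabilities and regrouping the four tails gives
$$2\Pr(Y\notin\mathcal C_{\rm med}(X))=\mathbb E\Big[\{F_X(L')+1-F_X(U)\}+\{F_X(L)+1-F_X(U')\}\Big]. \tag{7}$$
The integrand is at most $2$.

On $E$, the interval $[\tau-\hat q_k',\ \hat q_k-\tau]$ is nonempty by Lemma 3.2(b). Let $d_k$ be its point nearest to zero. Then
$$\hat q_k\ge\tau+d_k,\qquad\hat q_k'\ge\tau-d_k,\qquad|d_k|\le|\tau-q|+(q-\hat q_k)_++(q-\hat q_k')_+ .$$
By (4) and parts (a) and (c) of Lemma 3.2, $\mathbb E[d_k^2\mathbf 1_E]\le C/n$.

Put $z^\pm=\operatorname{med}(f_k(X)\pm d_k)$. Monotonicity of the median gives
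$$L'\le z^+-\tau,\qquad U\ge z^++\tau,\qquad L\le z^--\tau,\qquad U'\ge z^-+\tau .$$
On $E$, the two terms in braces in (7) are therefore at most $H_X(\tau,z^+)$ and $H_X(\tau,z^-)$. Let $r_k=f_k(X)-c_X(\tau)$, so that $z^\pm-c_X(\tau)=\operatorname{med}(r_k\pm d_k)$. By the definition of $\kappa$ and (6),
$$H_X(\tau,z^+)+H_X(\tau,z^-)\le2\beta_X(\tau)+2\kappa\sum_k\lambda_k(r_k^2+d_k^2).$$
Since $X$ is independent of $\tau$, substitution in (7) yields
$$\Pr(Y\notin\mathcal C_{\rm med}(X))\le\mathbb E[\beta(\tau)\mathbf 1_E]+\Pr(E^c)+\kappa\sum_k\lambda_k\,\mathbb E[(r_k^2+d_k^2)\mathbf 1_E].$$
By (2), $|r_k|\le|b_k(X)|+|\tau-q|$, so $\mathbb E[r_k^2\mathbf 1_E]\le(\delta_k+Cn^{-1/2})^2$. We now apply Lemma 3.2(c). Since $\sum_k\lambda_k\ge1$, the remaining terms of order $1/n$ can be absorbed by enlarging $C$, and
$$\Pr(Y\notin\mathcal C_{\rm med}(X))\le\alpha+\kappa\sum_k\lambda_k\big(\delta_k+Cn^{-1/2}\big)^2. \tag{8}$$
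This proves (b). Part (a) follows because $\sum_kw_k\delta_k\le\bar\delta$. ∎

### Proof of Theorem 3.3

Discard the learners of zero weight. This changes neither aggregate, and (5) still holds. It suffices to show that
$$\Pr(Y\notin\mathcal C_{\rm comb}(X))\le\alpha+C\sum_k\lambda_k\{\delta_k\min(1,D)+n^{-1}\}. \tag{9}$$
Let $\mathcal C_0=[L_0,U_0]$ be the conformal interval $\mu(X)\pm\hat q_0$, whose miscoverage is at most $\alpha$.

*Step 1: stability of the radii.* Let $\rho_k=\min(|\hat q_k-\hat q_0|,\eta/2)$. We claim that
$$\mathbb E\rho_k\le C(\delta_k+n^{-1}). \tag{10}$$
Give the test pair the index $n+1$. Put $a_i=|Y_i-\mu(X_i)|$ and $s_i=|Y_i-f_k(X_i)|$, so that $|s_i-a_i|\le|b_k(X_i)|$. Among all $n+1$ points, let $J_0$ and $J_k$ index the $m$ largest values of $a_i$ and of $s_i$, respectively. Let $t=\min_{i\in J_0}a_i$ and $\tilde J=\{i:s_i\ge t\}$.

The sets $\tilde J$ and $J_k$ are nested, so $|\tilde J\triangle J_k|=\big||\tilde J|-m\big|\le|\tilde J\triangle J_0|$. Therefore
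$$|J_k\triangle J_0|\le2|\tilde J\triangle J_0|\le2\,\#\{i:|a_i-t|\le|b_k(X_i)|\}.$$
We have $t=a_{n+1}$ with probability $1/(n+1)$. Otherwise, $t$ is the $m$-th or the $(m-1)$-th largest of $a_1,\dots,a_n$. Both of these are independent of the test pair, and the density of $a_{n+1}$ given $X$ is at most $2M$. Exchangeability then gives
$$\Pr\big(\{s_{n+1}>\hat q_k\}\triangle\{a_{n+1}>\hat q_0\}\big)=\Pr(n+1\in J_k\triangle J_0)\le\frac2{n+1}+16M\delta_k .$$
The events $\{s_{n+1}>\hat q_k\}$ and $\{a_{n+1}>\hat q_k\}$ differ only if $|a_{n+1}-\hat q_k|\le|b_k(X)|$, which has probability at most $4M\delta_k$. Hence
$$\mathbb E|S_0(\hat q_k)-S_0(\hat q_0)|=\Pr\big(\{a_{n+1}>\hat q_k\}\triangle\{a_{n+1}>\hat q_0\}\big)\le\frac2{n+1}+20M\delta_k .$$
If $\hat q_0\le q+\eta/2$, then $g\rho_k\le|S_0(\hat q_k)-S_0(\hat q_0)|$ by (3). Together with (4), this proves (10).

*Step 2: the case $D\ge1$.* Let $G_k$ be the event that $Y$ lies between $U_k(X)$ and $U_0$, or between $L_k(X)$ and $L_0$, endpoints included. Given $X$ and the calibration sample, its probability is at most
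$$\min\big\{1,\ 2M(|b_k(X)|+|\hat q_k-\hat q_0|)\big\}\le C(|b_k(X)|+\rho_k). \tag{11}$$
If $Y\in\mathcal C_0\setminus\mathcal C_{\rm comb}(X)$, then by B0 the learners that miss $Y$ form a majority, and $G_k$ occurs for each of them. By (5), (10) and (11),
$$\Pr(Y\notin\mathcal C_{\rm comb}(X))\le\alpha+\sum_k\lambda_k\Pr(G_k)\le\alpha+C\sum_k\lambda_k(\delta_k+n^{-1}).$$
This is (9) for $D\ge1$.

*Step 3: the case $D<1$.* Since $\delta_k^2\le\delta_kD$, by (8) it remains to bound the probability of
$$N=\{Y\in\mathcal C_{\rm med}(X)\setminus\mathcal C_{\rm comb}(X)\}.$$
On $N$, the events $G_k$ occur for a majority. For $Y\in\mathcal C_0$, this was shown in Step 2. If $Y>U_0$, a majority satisfies $U_k(X)\ge Y>U_0$, and the case $Y<L_0$ is symmetric. Thus $\mathbf 1_N\le\sum_k\lambda_k\mathbf 1_{G_k}$.

Moreover, by Lemma 2.1(a), on $N$ some interval fails to contain $\mu(X)$. With $t_0=1/(32M)$, it follows that $N\subseteq A_1\cup A_2$, where
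$$A_1=\{\max_k|b_k(X)|>t_0\},\qquad A_2=\bigcup_k\{\hat q_k<|b_k(X)|\le t_0\}.$$
The event $A_1$ depends only on $X$, and $\Pr(A_1)\le D^2/t_0^2$. By (10), (11), the Cauchy–Schwarz inequality and the independence of $\rho_k$ and $X$,
$$\Pr(N\cap A_1)\le C\sum_k\lambda_k\big\{\delta_k\Pr(A_1)^{1/2}+\Pr(A_1)\,\mathbb E\rho_k\big\}\le C\sum_k\lambda_k(\delta_kD+n^{-1}).$$

For $A_2$, let $t\le t_0$. The event $\hat q_k<t$ requires at least $r=n+1-m$ scores below $t$, where $r\ge n/2+1\ge2$. Each score is below $t$ with probability at most $2Mt\le1/16$, so
$$\Pr(\hat q_k<t)\le2^n(2Mt)^r\le2^n(2Mt)^2\,16^{1-n/2}=64M^2t^2\,2^{-n}.$$
Condition on $X$, take $t=|b_k(X)|$ and sum over $k$. This gives $\Pr(A_2)\le64M^2D^22^{-n}\le C/n$, which completes the proof of (9). ∎

### Proof of Theorem 3.4

If $\max_kP_k(x)<1/2$, any two of the intervals $\mathcal C_k(x)$ intersect. Pairwise intersecting closed intervals, finite in number, share a point. By Lemma 2.1, $\mathcal C_{\rm comb}(x)=\mathcal C_{\rm med}(x)$ contains one of the $\mathcal C_k(x)$, which proves the first claim. For $0<\varepsilon<1/2-\alpha$, independence of the test pair and $\mathcal D$ then gives
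$$\Pr(Y\notin\mathcal C_{\rm comb}(X)\mid X=x)\le\alpha+\varepsilon+\sum_k\Pr(P_k(x)>\alpha+\varepsilon).$$
Let the sample size tend to infinity, and then let $\varepsilon\to0$. ∎

### Proof of Theorem 4.1

*Limits.* For fixed step functions, the cross-validated risk is a quadratic in $w$ whose coefficients converge by the law of large numbers. In a regular library the SL weights therefore converge to $w^*$, and with probability tending to one they have the same majorities as $w^*$. Each $\hat q_k$ converges to the unique solution $q_k$ of
$$\mathbb E\,H(q_k,f_k(X))=\alpha. \tag{12}$$
Since $Y$ has a density, the limiting miscoverage of either rule is its miscoverage with weights $w^*$ and radii $q_k$. The upper bounds in (a) now follow from Theorems 3.1 and 3.3.

For symmetric $p$, the optimal windows are centered at zero, so (1) and (12) give
$$0\le\alpha-\beta(q_k)\le M\delta_k^2. \tag{13}$$
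Choose $\delta_0\le q$ with $M\delta_0^2\le\alpha-\beta(2q)$. Then $q\le q_k\le2q$ whenever $\delta_k\le\delta_0$.

*Permutation libraries.* Let $K$ be odd, $v\in\mathbb R^K$ nonconstant and $\pi\in(0,1]$. In the library $\mathcal P(v,\pi)$, the vector $(f_k(X))_{k\le K}$ is a uniformly random permutation of $v$ with probability $\pi$, and is zero otherwise. This can be realized by step functions of $X$.

The population risk is invariant under permutations of $w$. It is also strictly convex on the simplex, because every $u\ne0$ with $\sum_ku_k=0$ satisfies
$$\mathbb E\Big\{\sum_ku_kf_k(X)\Big\}^2=\tfrac12\|u\|^2\,\mathbb E\{f_1(X)-f_2(X)\}^2>0 .$$
Hence the library is regular, with $w_k^*=1/K$. All its learners have the same limiting radius, which we call $\tilde q$.

*(a) Lower bound for the vote.* We may assume that $K=2\ell+1$, since replacing an even $K$ by $K-1$ changes only the constant. Let $v$ have $\ell$ entries $h$, $\ell$ entries $-h$ and one entry $8q$, where $0<h\le3q$. In $\mathcal P(v,\pi)$,
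$$\delta_k^2\le\pi(h^2+64q^2/K).$$
We take $\pi=\delta^2/(81h^2)$ and will choose $h\ge\max(q/\sqrt K,\delta/9)$. Then $\pi\le1$ and $\delta_k^2\le65\pi h^2\le\delta^2$, so $q\le\tilde q\le2q$.

The interval centered at $8q$ is disjoint from those centered at $\pm h$. On the event of probability $\pi$, the vote is therefore $\{y:|y|\le\tilde q-h\}$. Off this event, it coincides with every learner's interval. Subtracting (12) from its miscoverage, and using $H(\tilde q,8q)\le1$, gives
$$\Lambda_{\rm comb}\ge\pi\Big\{\Big(1-\frac1K\Big)\Pr(|Y-h|\le\tilde q)-\Pr(|Y|\le\tilde q-h)\Big\}. \tag{14}$$
For $h\le q$,
$$\Pr(|Y-h|\le\tilde q)-\Pr(|Y|\le\tilde q-h)=\Pr(\tilde q-h<Y\le\tilde q+h)\ge2h\,p(3q). \tag{15}$$

Let $K_0=\{q\,p(3q)\}^{-2}$. If $K\ge K_0$, take $h=\max(q/\sqrt K,\delta/9)\le q$. Then $1/K\le h\,p(3q)$, so (14) and (15) yield
$$\Lambda_{\rm comb}\ge\pi h\,p(3q)=\frac{p(3q)}{81}\min\Big\{\frac{\sqrt K\delta^2}{q},\ 9\delta\Big\}.$$
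If $K<K_0$, take $h=3q$. The last probability in (14) is then zero, so
$$\Lambda_{\rm comb}\ge\tfrac23\pi\Pr(|Y-3q|\le q).$$
This is a constant multiple of $\delta^2$, and hence at least $c\sqrt K\delta^2$.

*(a) Lower bound for the median interval.* Take $\mathcal P((8q,8q,0),\pi)$ with $\pi=\delta^2/(64q^2)$, so that $\delta_k\le\delta$. On the event of probability $\pi$, the median interval is $8q\pm\tilde q$, which lies in the positive half-line. By (12),
$$\Lambda_{\rm med}=\frac\pi3\{H(\tilde q,8q)-H(\tilde q,0)\}\ge\frac\pi3\Big(\frac12-\alpha\Big).$$

*(b) Upper bound.* For $h>0$,
$$\frac{H(t,h)-\beta(t)}{h^2}=\frac1{h^2}\int_0^h\{p(t-s)-p(t+s)\}\,ds=-\frac1{h^2}\int_0^h\!\!\int_{-s}^sp'(t+u)\,du\,ds. \tag{16}$$
This is an average of $-p'(t+\cdot)$ with respect to a probability measure that does not depend on $t$. Uniform continuity of $p'$ thus implies $\kappa\to\kappa_0$ as $\eta\to0$. Letting the sample sizes tend to infinity in Theorem 3.1(a), and then $\eta\to0$, gives $\Lambda_{\rm med}\le2\kappa_0\bar\delta^2$.

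*(b) Lower bound.* Fix $h>0$ and $\ell\ge2$, and let $K=2\ell+1$ and $\theta=(\ell+1)/(2\ell)$. We will let $\pi\to0$, with $\nu=\pi^{3/4}$. Take events $A'\subset A$, determined by $X$, with probabilities $\pi^2$ and $\pi$. Define the library as follows, where the random subsets are uniform on each of $A'$, $A\setminus A'$ and $A^c$.

- On $A$, a random set of $\ell+1$ of the first $2\ell$ learners predicts $h$, and the other $\ell-1$ predict $0$.
- On $A^c$, a random set of $\ell$ of the first $2\ell$ learners predicts $\nu$, and the other $\ell$ predict $-\nu$.
- Learner $K$ predicts $\theta h(1-\pi)/\pi$ on $A'$, and $0$ elsewhere.

These functions are linearly independent. Indeed, if $\sum_ku_kf_k=0$, comparing $A'$ with $A\setminus A'$ gives $u_K=0$. Every sum of $\ell+1$ of the other $2\ell$ coefficients is then zero, which forces $u=0$.

Thus $w^*$ is unique, and by symmetry its first $2\ell$ coordinates are equal. For such weights, with $w_K=\omega$, the excess risk of the combination is
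$$\theta^2h^2\Big\{(\pi-\pi^2)(1-\omega)^2+\big(\pi+\omega(1-2\pi)\big)^2\Big\}.$$
It is minimized at $\omega=\pi^2/(1-3\pi+3\pi^2)$. For small $\pi$, we have $0<\omega<(1-\omega)/(2\ell)$. The library is then regular, and its majorities are the sets of at least $\ell+1$ learners. Since $\delta_K^2\le h^2$,
$$\bar\delta^2=\pi\theta h^2+O(\pi^{3/2}).$$

By (13), the common radius of the first $2\ell$ learners is $q_1=q+O(\pi)$. Learner $K$ vanishes off $A'$, so (12) gives $0\le\alpha-\beta(q_K)\le\pi^2$, and hence $q_K=q+O(\pi^2)$. For small $\pi$, it follows that $|q_1-q_K|<\nu$.

On $A^c$, the median interval is therefore $[-q_K,q_K]$, with miscoverage at least $\alpha-\pi^2$. On $A$, it is $h\pm q_1$, with miscoverage $H(q,h)+O(\pi)$. Consequently,
$$\liminf_{\pi\to0}\frac{\Lambda_{\rm med}}{\bar\delta^2}\ge\frac{H(q,h)-\alpha}{\theta h^2}.$$
Let $\ell\to\infty$, so that $\theta\to1/2$, and take the supremum over $h$. ∎

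### Proof of Theorem 4.2

(a) Choose $\ell$ such that $(\ell+1)/(2\ell+1)$ is strictly below the threshold. Take $\mathcal P(v,1)$, where $v$ has $\ell+1$ entries $\delta$ and $\ell$ entries $-\delta$, with $\delta\le\delta_0$. With probability tending to one, no set of at most $\ell+1$ learners reaches the threshold. The limiting set is thus the intersection $\{y:|y|\le\tilde q-\delta\}$. By (12) and symmetry, $\Pr(|Y-\delta|\le\tilde q)=1-\alpha$. By (15), the loss is at least $2\delta\,p(3q)$.

(b) Let $t$ solve $H(t,a)=\alpha$. If $p(a-t)=p(a+t)$, then $a\pm t$ would be an optimal window, giving $t=q$ and $a=\mu$. Hence $p(a-t)\ne p(a+t)$.

Add $a$ to every learner of $\mathcal P((h,h,0),1)$, where $|h|=\delta$. The arguments for regularity and for (12) do not use the symmetry of $p$, so they still apply. The common radius satisfies $|\tilde q-t|\le\delta$, and both rules return $a+h\pm\tilde q$. By (12),
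$$\Lambda_{\rm comb}=\Lambda_{\rm med}=\tfrac13\{H(\tilde q,a+h)-H(\tilde q,a)\}=\tfrac h3\{p(a-t)-p(a+t)\}+O(\delta^2).$$
Choose the sign of $h$ that makes the leading term positive. ∎

### The Gaussian constant

Let $\phi$ be the standard normal density, and let $z$ be the upper $\alpha/2$ quantile. If $z\le\sqrt3$, the inequality $\sinh u\le ue^{u^2/6}$ for $u\ge0$ gives
$$\phi(z-s)-\phi(z+s)=2\phi(z)e^{-s^2/2}\sinh(zs)\le2z\phi(z)\,s\qquad(s\ge0).$$
The ratio of the two sides tends to one as $s\to0$. By (16) and scaling, $\kappa_0=z\phi(z)/\sigma^2$ for noise of variance $\sigma^2$. For $\alpha=0.1$ we have $z\approx1.645$, so $2\kappa_0\approx0.3393/\sigma^2$. Since $\kappa\to\kappa_0$ as $\eta\to0$, the bound $2\kappa\le0.34/\sigma^2$ holds for small $\eta$.
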